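# Two-Action Graphical Games on a Tree Plus One Edge Are PPAD-Complete

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graphical games on bounded-degree trees, with two actions per player, have long been a leading candidate for a class of many-player games that can be solved exactly in polynomial time. The published PPAD-hardness results lie far from this class: they use either an unbounded number of cycles or an unbounded number of players with more than two actions. We show that the smallest departure in either direction is enough. Computing a Nash equilibrium to an accuracy given in binary is PPAD-complete for two-action games on graphs of maximum degree 3 that consist of a tree and one further edge. It is also PPAD-complete on trees in which a single player has three actions and six neighbours, while all other players have two actions and at most three neighbours. Both hardness results apply to exact equilibria. The proofs reduce END OF THE LINE to an equation in two unknowns built from functions of one variable, and show that two-action trees can evaluate these functions with exponentially small error. We do not settle the case of trees in which every player has two actions.

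**Categories and Subject Descriptors:** F.2 [Theory of Computation]; J.4 [Computer Applications]

**General Terms:** Algorithms, Economics, Theory

**Keywords:** Graphical games, Nash equilibrium, unicyclic graphs, PPAD-completeness

## 1. INTRODUCTION

In a graphical game, the players sit at the vertices of a graph, and each payoff is determined by the actions of one player and its neighbours. Kearns, Littman and Singh [10] proposed the model in the hope that sparse interaction would make equilibria easy to compute, as it does for inference in probabilistic networks. In that setting, algorithms for trees survive the addition of a few edges or a few states. This paper shows that no efficient exact algorithm for games on trees can have this robustness, unless PPAD is tractable.

### 1.1 Background

For two-action games on bounded-degree trees, the algorithm of [10] finds an $\epsilon$-approximate equilibrium in time polynomial in the input size and $1/\epsilon$; see [12] for extensions. Its exact version takes exponential time. A polynomial-time exact algorithm was claimed in [11] and refuted by Elkind, Goldberg and Goldberg [7]. The latter paper gives a polynomial-time algorithm for paths and cycles, and an exponential lower bound for two-pass algorithms on trees. It also proves PPAD-completeness for two-action games of degree 3 and constant pathwidth, building on [5, 8]. The number of cycles in those games grows with the input.

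Deligkas, Fearnley and Savani [6] removed the cycles by adding actions. They proved PPAD-hardness for polymatrix games on trees with twenty actions per player, and on paths with four hundred. Both lines of work carry several real numbers through a long computation, so they need extra edges or extra actions all along it.

### 1.2 Our Results

Let NASH be the problem of finding an $\epsilon$-well-supported Nash equilibrium of a graphical game, where $\epsilon$ is part of the input and is written in binary. Our main result is proved in Section 6.

THEOREM 1. *NASH is PPAD-complete for two-action games on connected graphs of maximum degree 3 that have exactly one cycle, of length 12. The cycle can be given length 4 if two of its players are allowed degree 5.*

Thus hardness holds at treewidth 2, and for graphs that become trees when one edge is deleted. The algorithm of [7] for a cycle cannot be extended to a cycle of constant length with trees attached, unless PPAD is tractable.

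In Section 5 we show that one extra action can take the place of the extra edge.

THEOREM 2. *NASH is PPAD-complete for games on trees in which one player has three actions and degree 6, and every other player has two actions and degree at most 3.*

Both reductions read only polynomially many leading bits of one probability, so they also show that finding an exact equilibrium is PPAD-hard. They use an exponentially small $\epsilon$. The games they produce are not polymatrix games, and we do not bound their pathwidth by a constant.

The proofs have three parts.

- Section 3 builds two-action subtrees that report the value of a given function at their parent's strategy. They do so in every equilibrium and for every strategy of the parent.
- Section 4 shows that it is PPAD-hard to solve an equation
$$(1-\kappa xy)R(x)+B(y)=0,$$
where $R$ and $B$ are plane curves that such subtrees can evaluate.
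- Sections 5 and 6 impose this equation using a constant number of further players.

With $\kappa=0$, the equation asks for a crossing of two curves. That problem was introduced in [1]. Hollender, Maystre and Risse [9] proved it UEOPL-hard and left its PPAD-hardness open. The scalar factor $1-\kappa xy$ is what makes our reduction work.

## 2. PRELIMINARIES AND NOTATION

Payoffs are rational and are listed in tables. An *$\epsilon$-equilibrium* is a mixed strategy profile in which every action played with positive probability earns within $\epsilon$ of a best response. For bounded degree, NASH belongs to PPAD [5], so only hardness needs proof.

It is convenient to rescale strategies. Each two-action player is given an interval $[l,r]$, its *range*. If it plays action 1 with probability $p$, its *value* is $l+(r-l)p$. It is *mixed* if $0<p<1$. Its *advantage* is the expected payoff of action 1 minus that of action 0.

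Any rational multi-affine function of the neighbours' values can serve as an advantage. To realize it, pay 0 for action 0, and for action 1 pay the function evaluated at the endpoints that the neighbours select. The equilibrium condition then says that a player whose advantage exceeds $\epsilon$ is at the top of its range, and one whose advantage is below $-\epsilon$ is at the bottom. In particular, a mixed player has advantage in $[-\epsilon,\epsilon]$.

A *test* $[v>\theta]$ is a leaf with range $[0,1]$ and advantage $v-\theta$, where $v$ is its neighbour's value. Its value is 1 if $v>\theta+\epsilon$ and 0 if $v<\theta-\epsilon$. The test $[v<\theta]$ has the opposite advantage.

The next gadget is a two-way form of the matching-pennies gadgets of [5, 8].

*Definition 1.* Let $P$ be a player with value $v$, let $\ell$ be an affine function, and let $\Phi$ be a multi-affine function of the values of some other players. A *relay* consists of a player $D$ adjacent to $P$, and a player $C$ adjacent to $D$ and to those other players. Their values are $d$ and $c$. The advantage of $D$ is $\ell(v)-c$, and that of $C$ is $d-\Phi$. The ranges of $C$ and $D$ extend by at least 1 on each side beyond all possible values of $\ell(v)$ and $\Phi$, respectively. Unless stated otherwise, $\ell(v)=v$.

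LEMMA 1. *In an $\epsilon$-equilibrium with $\epsilon<1$, every relay satisfies $|c-\ell(v)|\le\epsilon$ and $|d-\Phi|\le\epsilon$.*

PROOF. If $C$ is at the top of its range, then $D$ has advantage at most $-1$ and is at the bottom. This gives $C$ advantage at most $-1$, a contradiction. By symmetry $C$ is not at the bottom. Hence $C$ is mixed and $|d-\Phi|\le\epsilon$. It follows that $D$ is mixed, which gives the other inequality. □

An advantage is *read-once* if it is given by a formula in which each neighbour's value occurs once and each gate is a multi-affine function of at most two arguments.

LEMMA 2. *In a game of bounded degree, consider a set of two-action players that have read-once advantages and only two-action neighbours. In polynomial time, their degrees can be reduced to at most 3 by inserting two-action players of degree at most 3. This preserves connectivity and the number of edges minus the number of vertices. Every $\epsilon$-equilibrium of the new game with $\epsilon<1$ restricts to a $K\epsilon$-equilibrium of the old one, for a computable $K$ with polynomially many bits.*

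PROOF. Suppose such a player $P$ has degree above 3. Its formula has a subformula $\Phi$ that involves exactly two neighbours. Detach these neighbours from $P$ and insert a relay for $\Phi$. The two neighbours now use $c$ in place of the value of $P$, and $P$ uses $d$ in place of $\Phi$.

This adds two vertices and two edges, and lowers the degree of $P$ by one. By Lemma 1, each old advantage changes by at most $\epsilon$ times a number with polynomially many bits. A linear number of repetitions suffices. □

## 3. TREES THAT EVALUATE FUNCTIONS

A *branch* is a rooted tree of two-action players with read-once advantages, whose root has one more neighbour, the *owner*. The owner's value is the *input* and the root's value is the *output*. In an $\epsilon$-equilibrium of a branch, the input is arbitrary and all players in the branch satisfy the equilibrium condition. For $\epsilon=0$, the possible input-output pairs form the best response policy of [7].

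All our branches have degree at most 5 and can be built for any prescribed interval of inputs. When branches are nested, the input intervals are fixed from the root downwards, and the output ranges are then fixed from the leaves upwards.

### 3.1 Boolean Functions

*Definition 2.* A branch *decides* $f:\mathbf Z\to\{0,1\}$ *with loss* $K\ge1$ if, for all $\epsilon\le1/(16K)$, the input $v$ and output $z$ of every $\epsilon$-equilibrium satisfy the following.

(a) The output $z$ is within $K\epsilon$ of $[0,1]$.

(b) If $\mathrm{dist}(v,\mathbf Z)>1/16+K\epsilon$, then $|z-f(\lfloor v\rfloor)|\le K\epsilon$.

For an integer $\theta$, the test $[v>\theta]$ decides whether $\lfloor v\rfloor\ge\theta$, with loss 1. To reach the lower bits of the input, we need a conditional subtraction that uses only one copy of the branch below it. Our gadget contains a player $Z$ whose best response policy doubles back, like the one behind the exponential example in [7].

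LEMMA 3. *Let $\theta$ and $h>0$ be integers. Define $f^*(k)=f(k)$ for $k<\theta$, and $f^*(k)=f(k-h)$ for $k\ge\theta$. Given a branch that decides $f$ with loss $K$ on a sufficiently large input interval, one can decide $f^*$ with loss $K+3$ by adding a constant number of players.*

PROOF. Form a path $D,C,E,U$ with root $D$, where $D$ and $C$ are a relay. Attach the given branch to $U$, and call its output $z$. Attach a further player $Z$ to $U$. Choose $H\ge|c|+|\theta|+h+1$ for all $c$ in the range of $C$. The new players and the tests attached to them are as follows.

| Player | Value | Tests | Advantage |
|---|---|---|---|
| $E$ | $e\in[-12,12]$ | $t_-=[e<-4]$, $t_+=[e>4]$, $t=[e>0]$ | $c-\theta-(t_-+t_+)(u+ht-\theta)$ |
| $U$ | $u\in[-H,H]$ | none | $e-z-8\zeta$ |
| $Z$ | $\zeta\in[-1,1]$ | $s=[\zeta>0]$ | $u+hs-\theta$ |

The player $C$ has the tests $r_-=[c<\theta-1/16]$, $r_+=[c>\theta+1/16]$ and $r=[c>\theta]$. The relay computes
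$$\Phi=(r_-+r_+)(e+8-16r).$$

Fix an $\epsilon$-equilibrium with $\epsilon\le1/(16(K+3))$. Then $\epsilon\le1/64$, and $|z|\le2$ by (a).

Suppose that $u=H$. Then $\zeta=1$, and the condition for $U$ gives $e\ge6-\epsilon$. So $E$ has advantage $c-H-h\le-1$, which forces $e=-12$, a contradiction. Similarly, $u=-H$ gives $\zeta=-1$ and $e\le-6+\epsilon$, although $E$ then has advantage $c+H\ge1$. Hence $U$ is mixed and
$$|e-z-8\zeta|\le\epsilon. \tag{1}$$
In particular $|e|<12$, so $E$ is mixed too.

Let $a=u+hs-\theta$ be the advantage of $Z$.

- If $t_+>0$, then $e\ge4-\epsilon$, and (1) gives $\zeta>\epsilon$. Therefore $s=t=1$, $t_-=0$ and $a\ge-\epsilon$.
- If $t_->0$, then in the same way $s=t=0$, $t_+=0$ and $a\le\epsilon$.

In all cases, then, the condition for $E$ reads
$$|c-\theta-(t_-+t_+)a|\le\epsilon.$$
If $c>\theta+2\epsilon$, this forces $a>\epsilon$. Then $\zeta=1$, and $t_+=1$ by (1). The case $c<\theta-2\epsilon$ is symmetric. We obtain
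$$
\begin{aligned}
c>\theta+2\epsilon&\ \Longrightarrow\ |u-(c-h)|\le\epsilon\ \text{ and }\ |e-8-z|\le\epsilon,\\
c<\theta-2\epsilon&\ \Longrightarrow\ |u-c|\le\epsilon\ \text{ and }\ |e+8-z|\le\epsilon.
\end{aligned}
\tag{2}
$$

At most one of $r_-$ and $r_+$ is positive. If one is, then $|c-\theta|\ge1/16-\epsilon>2\epsilon$, so (2) applies. The output is therefore always within $2\epsilon$ of $(r_-+r_+)z$, which proves (a).

Now let $\mathrm{dist}(v,\mathbf Z)>1/16+(K+3)\epsilon$. Then $r_-+r_+=1$. Moreover, $u$ is within $2\epsilon$ of $v$ if $v<\theta$, and within $2\epsilon$ of $v-h$ if $v>\theta$. Property (b) of the given branch now yields (b) for the new one. □

For $0\le k<2^n$, bit $j$ of $k$ is found by subtracting $2^{n-1},\dots,2^{j+1}$ in turn whenever possible, and comparing the remainder with $2^j$. By Lemma 3, a branch of size and loss $O(n)$ decides a function that equals this bit for all such $k$.

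If two branches decide functions with loss $K$, a relay with $\Phi=1-z_1z_2$ decides their NAND with loss $3K+1$. A circuit of logarithmic depth unfolds into a formula of polynomial size. So any output of such a circuit, applied to the bits of $k$, is decided by a branch of polynomial size and loss. All coefficients and ranges have polynomially many bits.

### 3.2 Real Functions

Let $m$ be a size parameter. The functions below depend on an instance of size polynomial in $m$.

*Definition 3.* Let $J$ be a positive integer. A function $f:[-J,J]\to\mathbf R$ is *shallow* if the following conditions hold.

- The numbers $J$ and $\max|f|$, and a Lipschitz constant of $f$, are at most $2^{\mathrm{poly}(m)}$.
- For every $p$, one can construct in time $\mathrm{poly}(m,p)$ a Boolean circuit of fan-in two and depth $O(\log(m+p))$ that approximates $f$ within $2^{-p}$ at every multiple of $2^{-p}$ in $[-J,J]$.

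A complex function is shallow if its real and imaginary parts are.

Iterated addition and multiplication of binary numbers have circuits of logarithmic depth. So does raising an $n$-bit number to a power at most $n$, and these circuits can be constructed in polynomial time [3]. It follows that fixed polynomials in shallow functions are shallow. Taylor series give logarithmic-depth circuits for sine and cosine on bounded intervals.

The branches of Section 3.1 are unreliable near integers. We remove this defect by sampling at shifted points, an idea from [5], and by writing the result in a Gray code.

LEMMA 4. *Given a shallow function $f$ and $\xi>0$, one can construct a branch and a number $\epsilon_0>0$ in time $\mathrm{poly}(m,\log(1/\xi))$ with the following property. For $\epsilon\le\epsilon_0$, every $\epsilon$-equilibrium with input $v\in[-J,J]$ has output within $\xi$ of $f(v)$. The root of the branch is the player $D$ of a relay.*

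PROOF. We may assume that $\xi$ is a power of two. We may also assume that $f\ge1$, since a final relay can subtract a constant. Put $\mu=\xi/4$ and $v_j=2^{-p}j-J$. Let $n_j$ be the integer part of the circuit's output at $v_j$ divided by $\mu$. For a sufficiently large, polynomially bounded $p$,
$$|n_j-n_{j+1}|\le1,\qquad\text{and}\qquad |\mu n_j-f(v)|\le2\mu\ \text{ whenever }|v-v_j|\le2^{-p}.$$

Write $n_j$ in the reflected Gray code, that is, as the bitwise exclusive or of $n_j$ and $\lfloor n_j/2\rfloor$. Use $r$ bits, where $r$ is large enough for all $j$. The codes of consecutive integers differ in one position. The code is inverted by the read-once formula
$$G(b_1,\dots,b_r)=(1-2b_1)\,G(b_2,\dots,b_r)+(2^r-1)b_1,$$
where $G$ of the empty word is 0 and each step is a single multi-affine gate.

Put $w=2^p(v+J)$. For each position of the code, Section 3.1 gives a branch that decides this bit of the code of $n_j$ as a function of $j$. Using relays, feed copies of that branch the inputs $w$, $w+1/3$ and $w+2/3$. Combine their outputs by the formula
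$$(z_1\wedge z_2)\vee(z_1\wedge z_3)\vee(z_2\wedge z_3),$$
where $a\wedge b=ab$ and $a\vee b=a+b-ab$, with a separate copy for each occurrence. This formula maps arguments in $[0,1]$ into $[0,1]$. If all copies of two of the variables equal the same bit, it returns that bit. Finally, apply $\mu G$ to the $r$ results, again by relays.

The integer parts of the three inputs take at most two values, and these are consecutive. The corresponding codes therefore agree in all positions but at most one. Also, at most one of the three inputs is within $1/8$ of an integer.

Hence, up to an error of $2^{\mathrm{poly}}\epsilon$, we recover the common bit at every position where the codes agree, and a number in $[0,1]$ at the remaining position. Since $G$ is affine in each argument, its value is, up to such an error, between the two integers $n_j$ concerned. The output is thus within $2\mu+2^{\mathrm{poly}}\epsilon$ of $f(v)$. Choose $\epsilon_0$ so that Definition 2 applies throughout and the second term is at most $2\mu$. □

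## 4. A HARD EQUATION IN TWO UNKNOWNS

### 4.1 End of the Line

We use the standard PPAD-complete problem [13, 5].

*Definition 4.* END OF THE LINE. The input describes a directed graph on $\{0,1\}^n$ in which all in-degrees and out-degrees are at most one. It consists of a circuit that returns the successor and the predecessor of a vertex, or reports their absence. The vertex $0^n$ has a successor and no predecessor. The task is to find an *end*, meaning a vertex other than $0^n$ whose in-degree and out-degree differ.

We first make the graph accessible to circuits of small depth. Recording computations in the names of vertices is a known device; see [14].

LEMMA 5. *END OF THE LINE remains PPAD-hard under the following assumptions. The vertex set is $\{0,\dots,N-1\}$, where $N=2^m\ge4$. There are polynomial-time constructible circuits of depth $O(\log m)$ which, given vertices $a$ and $b$, decide whether $a$ has a successor, whether it has a predecessor, and whether each of these is less than, equal to or greater than $b$.*

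PROOF. Give each original vertex a name, consisting of the vertex itself followed by the values of all gates of the circuit in topological order. Record each gate value as its exclusive or with the value on input $0^n$, so that the name of $0^n$ is zero. Strings that are not names become isolated vertices.

A string is a name if it passes one check per gate, and each check involves at most three bits. A name displays the original successor $a'$, if there is one.

To compare the name of $a'$ with a string $b$, first compare $a'$ with the first $n$ bits of $b$. If these agree, then the first failed check in $b$ marks the first position at which $b$ differs from the name of $a'$. The bit of $b$ at that position decides the comparison. If no check fails, the strings are equal. All of this takes logarithmic depth, and predecessors are treated in the same way. □

### 4.2 Four Curves on the Unit Circle

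As in the planar layout of Chen and Deng [4], each vertex will have a row and a column. We record edges as angles. Since angles add, no crossing gadgets are needed.

Let $\sigma(h)=3h^2-2h^3$ on $[0,1]$, extended by 0 on the left and 1 on the right. For an edge $e$ that leaves vertex $a$, put $\sigma_e(h)=\sigma(a+1-h)$. Treat integers $b\ge N$ as isolated vertices, and for $b\ge0$ define
$$\Delta_b=\sum_{e\text{ leaves }b}\sigma_e-\sum_{e\text{ enters }b}\sigma_e,\qquad \Theta_b=\Delta_0+\dots+\Delta_{b-1}.$$
Then $|\Delta_b|\le1$, and $\Theta_b=0$ for $b=0$ and for $b\ge N$.

For $k\in\{0,1,2,3\}$, set $\psi_k(t)=k/4$ when $t<0$. When $t=bN+h$ with $b\ge0$ and $0\le h<N$, set
$$\psi_k(t)=\begin{cases}\Theta_b(h)&\text{if }b\text{ is an end},\\ \Theta_b(h)+\frac k4\Delta_b(h)&\text{otherwise}.\end{cases}$$
Put $g_k(t)=\exp(2\pi i\,\psi_k(t))$. We identify $\mathbf C$ with $\mathbf R^2$ and write $\langle\cdot,\cdot\rangle$ for the real inner product.

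LEMMA 6. *The functions $g_k$ have the following properties.*

*(a) $g_k(t)=i^k$ for $t\le0$, and $g_k(t)=1$ for $t\ge N^2$.*

*(b) $g_k$ is differentiable, $|g_k'|\le10$, and $g_k'$ has an absolute Lipschitz constant. Both $g_k$ and $g_k'$ are shallow on $[-J,J]$ for $J\le2^{\mathrm{poly}(m)}$.*

*(c) $\langle g_k(t),g_{k+1}(t)\rangle\ge0$ for $k=0,1,2$ and all $t$.*

*(d) $\langle g_3(t),g_0(t+N)\rangle\ge0$ unless $\lfloor t/N\rfloor$ is an end.*

PROOF. Part (a) follows from the definitions and $\Delta_0(0)=1$.

For (b), every $\sigma_e$ equals 1 at $h=0$ and 0 at $h=N$, with zero derivative at both points. Also $\Delta_b(0)=0$ unless $b$ is an end or $b=0$. So the pieces of $\psi_k$ fit together modulo 1, with matching derivatives.

For $h\in[a,a+1]$, the only nonconstant $\sigma_e$ is that of the edge leaving $a$, if there is one. If this edge enters $a'$, its coefficient in $\Theta_b$ is $\mathbf 1_{a<b}-\mathbf 1_{a'<b}$. Since $\psi_k$ is a convex combination of $\Theta_b$ and $\Theta_{b+1}$, we have $|\psi_k'|\le3/2$, and $\psi_k'$ is 6-Lipschitz. This gives the stated bounds.

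On the same interval, all other $\sigma_e$ are 0 or 1. Thus $\Theta_b$ modulo 1 is determined by the edge leaving $a$, and $\Delta_b$ is determined by comparing $b$ and its predecessor with $a$. By Lemma 5, a circuit of logarithmic depth can select the cubic in $h-a$ that equals $\psi_k$ modulo 1. Shallowness follows from the facts after Definition 3.

For (c), the two values of $\psi$ differ by at most $1/4$. For (d), let $t=bN+h\ge0$, where $b$ is not an end. Then $\psi_0(t+N)-\psi_3(t)=\Delta_b(h)/4$, which has absolute value at most $1/4$. If $t<0$, then $g_3(t)=-i$ and $g_0(t+N)=1$. □

### 4.3 The Equation

Put
$$s=N/4,\qquad L=12N^2,\qquad W=L+N.$$
Let $M$ be the least power of two with $M\ge10^7W^6$, and put $\kappa=3s/M$. We lay the four curves along the four half-axes:
$$\gamma(x)=\begin{cases}g_0(L-|x|)&x\le0,\\ g_2(L-|x|-2s)&x>0,\end{cases}\qquad \chi(y)=\begin{cases}g_1(L-|y|-s)&y\le0,\\ g_3(L-|y|-3s)&y>0.\end{cases}$$
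Both functions equal 1 on $[-10N^2,10N^2]$. For $|x|\ge L$ we have $\gamma(x)=-\operatorname{sgn}x$, and for $|y|\ge L$ we have $\chi(y)=-i\operatorname{sgn}y$. Define
$$R(x)=(M+|x|^3)\gamma(x),\qquad B(y)=(M+|y|^3)\chi(y),$$
$$F(x,y)=(1-\kappa xy)R(x)+B(y).$$
Subscripts 1 and 2 will denote real and imaginary parts. By Lemma 6, the functions $R$, $B$, $R'$ and $B'$ are shallow on $[-3W,3W]$. Their values and Lipschitz constants there are polynomial in $N$.

The two terms of $F$ can cancel only if their lengths agree. Away from the origin, this pairs a point on one half-axis with a point on the next that is about $s$ closer to the origin. Four such steps produce the shift by $N$ in Lemma 6(d).

LEMMA 7. *Let $|x|,|y|\le3W$.*

*(a) If $|x|\ge W$, then $F_1(x,y)\operatorname{sgn}x\le-1$. If $|y|\ge W$, then $F_2(x,y)\operatorname{sgn}y\le-1$.*

*(b) If $|F(x,y)|\le1/2$, then $\lfloor(L-|x|)/N\rfloor-1$ is an end.*

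PROOF. Put $p=|x|$, $q=|y|$, $d=q-p$ and $e=s\operatorname{sgn}(xy)$. Then $F=\alpha\gamma(x)+\beta\chi(y)$, where
$$\alpha=(1-\kappa xy)(M+p^3),\qquad\beta=M+q^3.$$
Both $\alpha$ and $\beta$ are within one percent of $M$. Since $q^3-p^3=d^3+3pqd$, we have
$$\beta-\alpha=d^3+3pq(d+e)+\kappa xyp^3. \tag{3}$$
The last term has absolute value below $10^{-3}$, by the choice of $M$.

For (a), let $p\ge W$. If $q\ge L$, then $\chi(y)$ is imaginary and $F_1\operatorname{sgn}x=-\alpha$. If $q<L$, then $d\le-N$ and $d+e<0$. So (3) gives $F_1\operatorname{sgn}x\le\beta-\alpha\le-1$. The second statement is symmetric.

For (b), we have $|\beta-\alpha|\le|F|\le1/2$, and hence
$$|d^3+3pq(d+e)|\le1.$$
If $|d|>s$, then $d$ and $d+e$ have the same sign and $|d^3|>1$, which is impossible. So $|d|\le s$. If $p$ and $q$ were both at most $10N^2$, we would have $F=\alpha+\beta$. Therefore $p,q\ge9N^2$, and
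$$|d+e|\le\frac{1+s^3}{243N^4}<0.01.$$

Let $y^*$ have the sign of $y$ and absolute value $p-e$. Then $|y-y^*|<0.01$, so $|\chi(y)-\chi(y^*)|\le0.1$. There are four cases.

| Signs of $x,y$ | $\gamma(x)$ | $\chi(y^*)$ |
|---|---|---|
| $-,-$ | $g_0(L-p)$ | $g_1(L-p)$ |
| $+,-$ | $g_2(L-p-2s)$ | $g_1(L-p-2s)$ |
| $+,+$ | $g_2(L-p-2s)$ | $g_3(L-p-2s)$ |
| $-,+$ | $g_0(L-p)$ | $g_3(L-p-N)$ |

Suppose that $\lfloor(L-p-N)/N\rfloor$ is not an end. Then Lemma 6 gives $\langle\gamma(x),\chi(y^*)\rangle\ge0$ in every case. It follows that
$$|F|\ge\langle F,\gamma(x)\rangle\ge\alpha-0.1\beta>1,$$
a contradiction. □

## 5. TREES WITH ONE THREE-ACTION PLAYER

A mixed strategy on three actions has two degrees of freedom, so one player can hold both unknowns.

PROOF OF THEOREM 2. The central player uses actions $0,1,2$ with probabilities $p_0,p_1,p_2$. Put
$$x=W(4p_1-1),\qquad y=W(4p_2-1),$$
so that $x,y\in[-W,3W]$. Attach six branches from Lemma 4. Three have input $x$ and evaluate $x$, $R_1(x)$ and $R_2(x)$. Three have input $y$ and evaluate $y$, $B_1(y)$ and $B_2(y)$. These inputs are legitimate, because each root's advantage is affine in its input, and the input is affine in the central player's strategy.

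Mark the six outputs with hats. Action 0 pays 0. Action $j\in\{1,2\}$ has expected payoff
$$\hat F_j=(1-\kappa\hat x\hat y)\hat R_j+\hat B_j,$$
which is multi-affine in the outputs. Choose the accuracy of the branches, and then $\epsilon\le0.1$, so that $|\hat F_j-F_j(x,y)|\le0.1$ in every $\epsilon$-equilibrium. Polynomially many bits suffice.

Fix such an equilibrium. If $p_1\ge1/2$, then $x\ge W$, and Lemma 7(a) gives $\hat F_1\le-0.9$. Action 1 could then not be played. So $p_1<1/2$, and likewise $p_2<1/2$. Hence action 0 is played, and $\hat F_1,\hat F_2\le\epsilon$.

If $p_1=0$, then $x=-W$ and $\hat F_1\ge0.9$, a contradiction. So $p_1>0$, and likewise $p_2>0$. All three actions are played, which gives $|\hat F_1|,|\hat F_2|\le\epsilon$. Thus $|F(x,y)|\le1/2$, and Lemma 7(b) yields an end.

The graph is a tree, and the neighbours of the central player have degree 2. Lemma 2 brings the degrees of all other two-action players down to at most 3. □

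## 6. TWO-ACTION GAMES WITH ONE CYCLE

We now give the two unknowns to separate players $X$ and $Y$. We want their advantages to be proportional to $F_1$ and $F_2$. The difficulty is that $X$ needs $B_1(y)$ and $Y$ needs $R_2(x)$, whereas a branch evaluates a function only at its owner's value.

Two intermediate players $U$ and $V$ carry these numbers in their low-order digits. Up to terms of order $\delta^2$, their values are $x+\delta y$ and $y+\delta x$. Each of $X$ and $Y$ thus sees two encodings of the other's value. Subtracting one from the other exposes the message. The construction is in the spirit of the Andersén–Lempert approximation of maps by shears and overshears [2], but we need only a direct calculation.

PROOF OF THEOREM 1. Let $\delta=N^{-c}$, where $c$ is a sufficiently large integer constant. Write $O^*(\cdot)$ to hide factors bounded by a polynomial in $N$ that does not depend on $c$.

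Form the cycle $X,U,Y,V$, with values $x,y\in[-W,W]$ and $u,v\in[-3W,3W]$. The intended advantages are
$$
\begin{aligned}
A_U&=x+\delta y-u-\delta^2R_2(u),\\
A_V&=y+\delta x-v-\delta^2B_1(v),\\
A_X&=u-x-\delta(v-\delta x)+\delta^2\big(R_2(x)+(u-x)R_2'(x)\big)+\delta^3(1-\kappa xv)R_1(x),\\
A_Y&=v-y-\delta(u-\delta y)+\delta^2\big(B_1(y)+(v-y)B_1'(y)\big)+\delta^3(1+\kappa uy)B_2(y).
\end{aligned}
$$

Each expression is affine in the values of the two neighbours on the cycle. Its coefficients are shallow functions of the player's own value, and we supply the nonconstant ones by branches from Lemma 4. The players $U$ and $V$ need one branch each. The players $X$ and $Y$ need three each, and their advantages take the read-once form $z_0+z_1u+z_2v$, where $z_0,z_1,z_2$ are the outputs.

Give all branches accuracy $\delta^4$, and choose $\epsilon\le\delta^4$ small enough for Lemma 4. In an $\epsilon$-equilibrium, each actual advantage is within $O^*(\delta^4)$ of the intended one.

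Fix such an equilibrium. The advantage of $U$ would be below $-1$ at $u=3W$ and above 1 at $u=-3W$. So $U$ is mixed, and so is $V$. This gives
$$
\begin{aligned}
u&=x+\delta y-\delta^2R_2(u)+O^*(\delta^4),\\
v&=y+\delta x-\delta^2B_1(v)+O^*(\delta^4).
\end{aligned}
\tag{4}
$$
In particular, $u-x$ and $v-y$ are $O^*(\delta)$. From (4),
$$u-x-\delta(v-\delta x)=-\delta^2R_2(u)+\delta^3B_1(v)+O^*(\delta^4).$$
Since $R_2'$ is Lipschitz,
$$R_2(u)=R_2(x)+(u-x)R_2'(x)+O^*(\delta^2).$$
So the terms involving $R_2$ in $A_X$ cancel up to $O^*(\delta^4)$. Replacing $v$ by $y$ in the remaining terms, we obtain
$$A_X=\delta^3F_1(x,y)+O^*(\delta^4). \tag{5}$$

In the same way, (4) gives
$$v-y-\delta(u-\delta y)=-\delta^2B_1(v)+\delta^3R_2(u)+O^*(\delta^4),$$
and therefore
$$A_Y=\delta^3\tilde F_2(x,y)+O^*(\delta^4),\qquad\text{where }\tilde F_2=R_2(x)+(1+\kappa xy)B_2(y). \tag{6}$$
The function $\tilde F_2$ is related to $F_2$ by
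$$(1-\kappa xy)\tilde F_2=F_2-(\kappa xy)^2B_2(y). \tag{7}$$
By the choice of $M$, both $\kappa xy$ and the last term of (7) have absolute value below $10^{-3}$.

If $|x|=W$, then by (5) and Lemma 7(a), the advantage of $X$ has the sign opposite to $x$ and magnitude at least $\delta^3/2>\epsilon$. This is impossible, so $X$ is mixed. By (6) and (7), the same argument shows that $Y$ is mixed. Their advantages are therefore within $\epsilon$ of zero, and both $F_1$ and $\tilde F_2$ are $O^*(\delta)$. For large enough $c$, (7) gives $|F(x,y)|\le1/2$. Lemma 7(b) now yields an end.

The graph is a 4-cycle with trees attached. Applying Lemma 2 inside the branches leaves $X$ and $Y$ with degree 5 and all other players with degree at most 3. This proves the second statement of the theorem.

For the first statement, apply the construction of Lemma 2 also to the products $z_1u$ and $z_2v$, at both $X$ and $Y$. Each of these four relays adds two players to the cycle. The result has maximum degree 3 and a single cycle, of length 12. The game and the final value of $\epsilon$ are constructed in polynomial time. □

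## 7. OPEN PROBLEMS

The main question that we leave open is whether the last edge, or the last action, can be removed.

PROBLEM 1. *Is NASH PPAD-hard for two-action games on bounded-degree trees?*

In both of our reductions, every part that depends on the circuit is already a two-action tree. The remaining part has constant size. Its task is to make two equations depend on the same two unknowns. We do not know how to do this when each edge separates the game and each of its endpoints holds only one number.

Two smaller questions concern the limits of the construction. Our cycle has length at least 4, because the players that hold the unknowns communicate through two intermediaries. We do not know whether a single triangle is enough. We also multiply the strategies of different neighbours, both inside the branches and outside them. It would be interesting to know whether Theorems 1 and 2 hold for polymatrix games, where such products are unavailable.
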